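\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Private and Secure Matrix Multiplication with $T+1$ Workers and Quasi-Polylogarithmic Communication Overhead for Fixed $T$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private and Secure Matrix Multiplication (PSMM), a master multiplies a confidential matrix by one of $V$ public matrices held by $N$ workers. Any $T$ colluding workers must learn nothing about the confidential matrix or the selected index. Known strategies that leave the multiplication to the workers either wait for at least $2T+1$ responses or pay a communication overhead polynomial in $V$. We show that this choice is avoidable when the matrix and the index may be encoded jointly. For fixed $N>T$, any fixed finite field and all matrix dimensions, we construct a one-round, zero-error, perfectly private strategy with recovery threshold $T+1$ and normalized upload and download costs $\exp((\log\log V)^{O(T^2)})$. It builds on the recent two-server retrieval technique of Ball, Podolskii and Prior. A variant with overhead $V^{o(1)}$ also keeps each worker's arithmetic within a factor $V^{o(1)}$ of one library scan and one schoolbook product, provided the workers hold a library-independent table, whose size may be superpolynomial in $V$. We also prove lower bounds for thresholds at most $2T$. For a product of fixed size and a long inner dimension, the overhead is $\Omega(V)$ if the matrix and the index are encoded separately, $\Omega(\sqrt V)$ for linear encodings with bilinear responses, and $\Omega(\log V)$ for all strategies.
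\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{utsourcing} a matrix product exposes two kinds of information: the data being multiplied, and the choice of what it is multiplied by. A client that applies one of many public models to a confidential feature vector may need to hide both. \emph{Private and Secure Matrix Multiplication} (PSMM) formalizes this task. A master holds $\A\in\F_q^{\lambda\times\omega}$ and an index $\theta$, and each of $N$ workers stores a library $\B^{(1)},\ldots,\B^{(V)}\in\F_q^{\omega\times\gamma}$. The master must obtain $\A\B^{(\theta)}$ from any $K$ workers, and no $T$ workers may learn anything about $\A$ or $\theta$. The number $K$ is the \emph{recovery threshold}.

Zhu and Li \cite{ZL} obtain PSMM strategies by adding private queries to codes for secure matrix multiplication. With $\A$ split into $m$ row blocks, their threshold is $2m+2T-1$, and their upload and download costs, queries aside, do not depend on $V$. They compare this with an earlier strategy that has threshold $m+T$ but uploads $V$ times as much \cite[Section VII]{ZL}. The source of the term $2T$ is clear: each worker multiplies a share of $\A$ by a share of $\B^{(\theta)}$, and a product of shares can be decoded only with an honest majority. The earlier strategy avoids this product by sharing one matrix for every possible index. This leads to the question:

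\smallskip
\noindent\emph{Must a PSMM strategy pay polynomially in the library size once its recovery threshold drops to $2T$ or below?}
\smallskip

The answer is yes for the usual classes of strategies, at least for products of fixed size, and no in general. The contributions are as follows.
\begin{itemize}
\item For fixed $N$, $T$ and $q$, we attain the threshold $T+1$ with upload and download costs $\exp((\log\log V)^{O(T^2)})$, queries included. No condition is placed on the dimensions, so $\A$ may be a single row.
\item At communication cost $V^{o(1)}$, we reduce the arithmetic of each worker to $V^{o(1)}(V+\lambda)\omega\gamma$. This count assumes a precomputed table of coefficients, which may have superpolynomial size.
\item For $K\le 2T$, fixed $\lambda,\gamma$ and a long inner dimension, we show that polynomial overhead is forced if $\A$ and $\theta$ are encoded separately, or if the strategy is bilinear. In the same regime, every strategy has overhead $\Omega(\log V)$.
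\end{itemize}

The main idea is to run a small two-server retrieval protocol for every entry of every additive share of $\A$. The protocols are arranged so that their decoding coefficients do not depend on the entry or on its randomness. The workers can then add their answers along the inner dimension before sending them, and the download does not grow with $\omega$.

\subsection{Related Work}
\subsubsection*{Private and Secure Matrix Multiplication}
Strategies for non-colluding workers appear in \cite{KL,CT,ASK,YA,LH}. With only two workers, the strategy of Chang and Tandon \cite{CT} has download cost $2V$. Colluding workers are treated by Jia and Jafar \cite{JJ}, by Zhu and Li \cite{ZL}, and for coded libraries in \cite{ZLL}. These three constructions need at least $2T+1$ responses. The recent converses in \cite{AN} concern a library that is correlated with $\A$. We know of no earlier strategy with $K\le2T$ whose two costs are $V^{o(1)}$ for all matrix dimensions.

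\subsubsection*{Private Information Retrieval}
Two-server Private Information Retrieval (PIR) was introduced in \cite{CGKS}. Dvir and Gopi \cite{DG} made its communication subpolynomial, and Ball, Podolskii and Prior \cite{BPP} recently made it quasi-polylogarithmic. Our construction rests on the technique of \cite{BPP}, as detailed in Section~\ref{sec:pre}. PIR by itself does not solve PSMM efficiently: retrieving $\B^{(\theta)}$ downloads at least $\omega\gamma$ symbols instead of $\lambda\gamma$, and leaves the multiplication to the master. Distributed point functions do give PSMM strategies, but the information-theoretic constructions with short keys in \cite{BGIK,BPP} require an honest majority.

\subsection{Organization}
Section~\ref{sec:model} defines the problem, and Section~\ref{sec:pre} collects the retrieval tools. Section~\ref{sec:main} states the results. Section~\ref{sec:con} constructs the strategies, and Section~\ref{sec:low} proves the lower bounds. Sections~\ref{sec:cmp} and~\ref{sec:end} contain a comparison and conclusions.

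\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. For $x\in\{0,1\}^n$ and $\cS\subseteq[n]$, the monomial $\prod_{i\in\cS}x_i$ is $x^{\cS}$, and the restriction of $x$ to $\cS$ is $x|_{\cS}$. The degree of a function on $\{0,1\}^n$ is that of its multilinear polynomial. An entry and a row of a matrix are written $\A[a,s]$ and $\A[a,:]$.

\section{Problem Formulation}\label{sec:model}
Let $N>T\ge1$. A PSMM strategy has three phases.
\begin{itemize}
\item \textbf{Sharing:} From $\A$, $\theta$ and private randomness with finite range, the master forms a message $X_i$ for each worker $i\in[N]$. The message includes any query.
\item \textbf{Computation:} Worker $i$ returns a function $Y_i$ of $X_i$ and the library.
\item \textbf{Reconstruction:} The master decodes from any $K$ responses, using also its own inputs and randomness.
\end{itemize}
It must meet two requirements.
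\begin{itemize}
\item \textbf{Privacy and Security Constraint:} For every $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$, the distribution of $X_{\mathcal T}$ is the same for all $(\A,\theta)$.
\item \textbf{Correctness Constraint:} For all inputs, all libraries and all sets of $K$ workers, the output is $\A\B^{(\theta)}$ with probability one.
\end{itemize}
When the library is independent of $(\A,\theta)$, the first requirement implies both mutual information constraints of \cite{ZL}.

Messages and responses have fixed lengths, measured in $q$-ary symbols. The \emph{upload cost} $P_u$ is the total length of the $N$ messages divided by $\lambda\omega$. The \emph{download cost} $P_d$ is the largest total length of $K$ responses divided by $\lambda\gamma$.

Two classes of strategies appear in the lower bounds. In both, $X_i=(\widetilde\A_i,Q_i)$ consists of a share and a query, and the decoder is arbitrary.

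\begin{Definition}[Separable Strategy]
A strategy is separable if $\widetilde\A_{[N]}$ is generated from $\A$, and $Q_{[N]}$ from $\theta$, with independent randomness. All functions involved may be nonlinear.
\end{Definition}

\begin{Definition}[Bilinear Strategy]
A strategy is bilinear if it has the following form. The master draws a seed whose distribution does not depend on $\A$. The seed and $\theta$ determine the queries and linear maps $L_i$. The share is the vector $\widetilde\A_i=L_i(\A,\mathbf Z)$, where $\mathbf Z$ is an independent uniform vector over $\F_q$. Each symbol of $Y_i$ equals $\ell_0+\sum_{t\ge1}\widetilde\A_i[t]\,\ell_t$, where the $\ell_t$ are linear forms in the library entries, determined by $i$, $Q_i$ and the position of the symbol.
\end{Definition}

The formal model of \cite{ZL} is separable, and the strategies of \cite{ZL,CT,JJ} are both separable and bilinear. The strategy with $V$-fold upload reviewed in \cite[Section VII]{ZL} is bilinear but not separable. Our strategies are in neither class.

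\section{Preliminaries: Private Information Retrieval}\label{sec:pre}
The first lemma splits a function $f(x,y)$ between two servers. One server sees a uniform string $\tau$. The other sees $y$ and an independent string $\rho$. The decoding coefficients depend on $x$ alone.

\begin{Lemma}[Splitting]\label{lem:split}
There is an absolute constant $c_0\ge1$ such that the following holds with $\Gamma(n)=\lfloor2^{c_0\log^4n}\rfloor$. For every prime power $q$ and integer $n\ge\max\{4,\log q\}$, there are a set $\mathcal R\subseteq\{0,1\}^{\Gamma(n)}$, a family $\mathfrak S$ of at most $\Gamma(n)$ subsets of $[n]$, and a map $\tau:\{0,1\}^n\times\{0,1\}^n\times\mathcal R\to\mathcal R$ with these properties.
\begin{itemize}
\item[S1] For every $(x,y)$, the map $\rho\mapsto\tau(x,y,\rho)$ is a bijection.
\item[S2] For every $f:\{0,1\}^n\times\{0,1\}^n\to\F_q$ there are $\F_q$-valued functions $P_f$ and $C_{f,\cS}$, depending linearly on $f$, such that for all $x,y,\rho$,
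\begin{equation}\label{eq:split}
f(x,y)=P_f\big(\tau(x,y,\rho)\big)+\sum_{\cS\in\mathfrak S}x^{\cS}\,C_{f,\cS}(y,\rho).
\end{equation}
\end{itemize}
Sampling a uniform $\rho$ and computing $\tau$ take $\Gamma(n)^{O(1)}$ operations.
\end{Lemma}

We apply the lemma to vector-valued functions coordinate by coordinate.

\begin{Remark}
Lemma~\ref{lem:split} is a variant of the decoding identity of \cite[Eq.~(1)]{BPP}. That identity has the better exponent $\log^2n$ and holds over a specially chosen prime field; \cite{BPP} also treats characteristic two. Here the field is dictated by the matrices, so the Appendix gives a complete proof over every $\F_q$. The masking of the input, the masked words and the stagewise reduction of degree are taken from \cite{BPP}. In place of their correlation lemma and flat polynomials, we use Hamming balls and a majority vote.
\end{Remark}

The second lemma lets groups of workers simulate the two servers. Compositions of this type are standard \cite{HM,BIW1}.

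\begin{Lemma}[Retrieval Against Collusion]\label{lem:pir}
Let $k\ge1$, $d=\lceil\log k\rceil$, $n_0=n\ge\max\{4,\log q\}$, $n_{i+1}=\Gamma(n_i)$ and $E=n_1\cdots n_d$. From $x\in\{0,1\}^n$ one can generate, in $(kn_dE)^{O(1)}$ operations, random strings $Q_1,\ldots,Q_k\in\{0,1\}^{n_d}$ and scalars $c_{j,e}\in\F_q$ with the following properties. The joint distribution of any $k-1$ strings does not depend on $x$. For every $g:\{0,1\}^n\to\F_q$ there are functions $g_{j,e}$, depending linearly on $g$, such that always
\[
g(x)=\sum_{j\in[k]}\sum_{e\in[E]}c_{j,e}\,g_{j,e}(Q_j).
\]
\end{Lemma}
\begin{proof}
For $k=1$, take $Q_1=x$. For $k\ge2$, draw a uniform $\rho$ and put $\tau=\tau(x,0,\rho)$. By induction, and with independent randomness, generate $\lceil k/2\rceil$ strings from $\tau$ and $\lfloor k/2\rfloor$ strings from $\rho$. Pad with zeros where necessary. Apply \eqref{eq:split} to $f(x,y)=g(x)$. Then expand $P_f(\tau)$ using the first group of strings, and each $C_{f,\cS}(0,\rho)$ using the second. This gives the identity and the size bounds.

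Suppose a string of the first group is omitted. Given $\rho$ and the second group, the rest of the first group has a fixed distribution. The second group is generated from the uniform string $\rho$, so the joint distribution does not depend on $x$. If the omitted string is in the second group, the same argument applies because $\tau$ is uniform by S1.
\end{proof}

\begin{Lemma}[{Wehner and de Wolf \cite[Theorem 8]{WdW}}]\label{lem:wdw}
A one-round, perfectly private, zero-error two-server PIR scheme for $M$ bits, with $t$-bit queries and $\ell$-bit answers, satisfies $t+\ell=\Omega(M/4^{\ell})$.
\end{Lemma}

\section{Main Results}\label{sec:main}
\begin{Theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $N>T\ge1$, let $q,V,\lambda,\omega,\gamma$ be arbitrary, and put
\[
n=\max\{4,\lceil\log(qV)\rceil\},\qquad \Phi=2^{(c\log n)^{16T^2}}.
\]
There is a PSMM strategy with
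\[
K=T+1,\qquad P_u\le\Phi N\log N,\qquad P_d\le\Phi\log N.
\]
Encoding takes at most $\lambda\omega\,\Phi N\log N$ operations, and decoding at most $\lambda\gamma\,\Phi\log N$. Each worker uses at most $V\lambda\omega\gamma\,\Phi\log N$ field operations and lookups in a table. The table has at most $2^{\Phi}$ entries and depends only on $T$, $V$ and $q$.
\end{Theorem}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:basic} and~\ref{sec:ana}. For fixed $N,T,q$, both costs are $\exp((\log\log V)^{O(T^2)})$.

\begin{Remark}
The threshold cannot be lowered without downloading the whole library. If $K\le T$, one value of the $K$ messages is compatible with every $(\A,\theta)$. The responses to it determine every product, and hence every $\B^{(v)}$.
\end{Remark}

\begin{Theorem}\label{thm:work}
Fix $N>T\ge1$ and $q$. As $V\to\infty$, uniformly in $\lambda,\omega,\gamma$, there is a PSMM strategy with $K=T+1$ and $P_u,P_d\le V^{o(1)}$. The master uses $V^{o(1)}(\lambda\omega+\lambda\gamma)$ operations. Each worker uses $V^{o(1)}(V+\lambda)\omega\gamma$ field operations and lookups in a library-independent table of the kind in Theorem~\ref{thm:main}.
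\end{Theorem}

Theorem~\ref{thm:work} is proved in Section~\ref{sec:work}. We now turn to lower bounds, which are proved in Section~\ref{sec:low}.

\begin{Theorem}\label{thm:sep}
Every separable strategy with $K\le2T$ has $P_d\ge\min\{V,\lfloor\omega/\lambda\rfloor\}$, whatever its upload cost.
\end{Theorem}

\begin{Theorem}\label{thm:bil}
Let $V\ge2$. Every bilinear strategy with $K\le2T$ and $P_d\le\omega/(2\lambda)$ has $P_uP_d\ge V/(4\lambda^2)$, even if the queries are not counted in $P_u$.
\end{Theorem}

The condition on $P_d$ says that the download is at most half the size of $\B^{(\theta)}$. It excludes strategies that simply retrieve this matrix.

\begin{Theorem}\label{thm:all}
Fix $q,\lambda,\gamma$. Every strategy with $K\le2T$ has $P_u+P_d=\Omega(\log V)$, uniformly in $\omega$.
\end{Theorem}

Together with Theorem~\ref{thm:main}, these bounds give the following separation.

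\begin{Corollary}
Fix $N,T,K,q,\lambda,\gamma$ with $T<K\le\min\{N,2T\}$, and let $\omega\ge2\lambda V$. The least value of $P_u+P_d$ is $\Omega(V)$ over separable strategies and $\Omega(\sqrt V)$ over bilinear strategies. Over all strategies, it lies between $\Omega(\log V)$ and $\exp((\log\log V)^{O(T^2)})$.
\end{Corollary}

\section{Computation Strategies with Recovery Threshold $T+1$}\label{sec:con}
\subsection{PSMM Strategy with Quasi-Polylogarithmic Costs}\label{sec:basic}
Identify $[V]$ with a subset of $\{0,1\}^n$, and set $\B^{(x)}=\mathbf0$ for the other strings $x$. Field elements are also written as bit strings, and a string that represents no element is read as $0$. The smallest case already shows why the download does not depend on $\omega$.

\begin{Example}
Let $N=2$, $T=1$ and $\lambda=\gamma=1$. The master writes $\A=\A_1+\A_2$ with $\A_1$ uniform, and sends $\A_i$ to worker $i$. For $s\in[\omega]$, put $f_s(x,y)=y\,\B^{(x)}[s]$.

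To obtain $\A_1\B^{(\theta)}$, the master draws independent uniform strings $\rho_1,\ldots,\rho_\omega$. It sends $\rho_s$ to worker 1 and $\tau_s=\tau(\theta,\A_1[s],\rho_s)$ to worker 2. Summing \eqref{eq:split} over $s$ gives
\[
\A_1\B^{(\theta)}=\underbrace{\sum_{s}P_{f_s}(\tau_s)}_{\text{worker 2}}
+\sum_{\cS\in\mathfrak S}\theta^{\cS}\underbrace{\sum_sC_{f_s,\cS}(\A_1[s],\rho_s)}_{\text{worker 1}}.
\]
The coefficient $\theta^{\cS}$ is the same for every $s$, so only $1+|\mathfrak S|$ symbols are returned. Exchanging the roles, with fresh randomness, gives $\A_2\B^{(\theta)}$. Each worker sees only independent uniform variables, and both costs are $2^{O(\log^4n)}$.
\end{Example}

In the example, two workers together learn $\theta$. For general $T$, we therefore run each pairwise protocol on one of the strings of Lemma~\ref{lem:pir}, which the pair is allowed to know. We first describe the strategy for exactly $k=T+1$ workers.

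The master generates $Q_1,\ldots,Q_k$ and $c_{j,e}$ from $\theta$ by Lemma~\ref{lem:pir}. Applying that lemma to each entry of $x\mapsto\B^{(x)}$ gives
\[
\B^{(\theta)}=\sum_{j,e}c_{j,e}\,\widetilde\B_{j,e}(Q_j).
\]
Here $\widetilde\B_{j,e}(x)$ is a linear combination of the library matrices, with coefficients determined by $j,e,x$. Independently, the master draws $\A_1,\ldots,\A_k$ uniformly subject to $\sum_i\A_i=\A$. Then
\begin{equation}\label{eq:pairs}
\A\B^{(\theta)}=\sum_{i,j\in[k]}\sum_{e\in[E]}c_{j,e}\,\A_i\widetilde\B_{j,e}(Q_j).
\end{equation}
From here on, Lemma~\ref{lem:split} is used with input length $n_d$.

\subsubsection*{Sharing}
Worker $i$ receives $\A_i$ and $Q_i$. For every ordered pair $i\ne j$ and every position $(a,s)\in[\lambda]\times[\omega]$, the master draws a fresh uniform $\rho^{i,j}_{a,s}\in\mathcal R$ and sends it to worker $i$. To worker $j$ it sends
\[
\tau^{i,j}_{a,s}=\tau\big(Q_j,\A_i[a,s],\rho^{i,j}_{a,s}\big).
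\]

\subsubsection*{Computation}
Every worker knows the $\F_q^{\gamma}$-valued functions
\[
f_{j,e,s}(x,y)=y\,\widetilde\B_{j,e}(x)[s,:].
\]
For $i\ne j$, $e\in[E]$ and $\cS\in\mathfrak S$, define $\lambda\times\gamma$ matrices by their rows:
\begin{align*}
\mathbf P_{i,j,e}[a,:]&=\sum_{s=1}^{\omega}P_{f_{j,e,s}}\big(\tau^{i,j}_{a,s}\big),\\
\mathbf C_{i,j,e,\cS}[a,:]&=\sum_{s=1}^{\omega}C_{f_{j,e,s},\cS}\big(\A_i[a,s],\rho^{i,j}_{a,s}\big).
\end{align*}
Worker $j$ returns every $\mathbf P_{i,j,e}$, and worker $i$ returns every $\mathbf C_{i,j,e,\cS}$. In addition, worker $i$ returns $\A_i\widetilde\B_{i,e}(Q_i)$ for each $e$.

\subsubsection*{Reconstruction}
Summing \eqref{eq:split} over $s$ in each row gives, for $i\ne j$,
\[
\A_i\widetilde\B_{j,e}(Q_j)=\mathbf P_{i,j,e}+\sum_{\cS\in\mathfrak S}Q_j^{\cS}\,\mathbf C_{i,j,e,\cS}.
\]
The master now has every term of \eqref{eq:pairs}.

\subsubsection*{Stragglers}
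For $N$ workers we use a perfect hash family. A uniformly random map $[N]\to[k]$ is bijective on a given $k$-set with probability $k!/k^k\ge\exp(-k)$. Take $H=\lceil k\exp(k)\ln N\rceil$ independent maps. The probability that some $k$-set fails for all of them is at most $\binom Nk N^{-k}<1$. We may therefore fix maps $\pi_1,\ldots,\pi_H$ such that each $k$-set is mapped bijectively by at least one.

The master runs $H$ independent copies of the strategy. In copy $t$, worker $i$ plays role $\pi_t(i)$, and workers with the same role receive the same message. Any $k$ workers fill all roles in some copy, so $K=T+1$.

\subsection{Security, Privacy, Communication Cost and Computation Complexity}\label{sec:ana}
\subsubsection{Security and Privacy}
The copies are independent given $(\A,\theta)$, and $T$ workers miss at least one role in each. It thus suffices to consider one copy and the coalition of all roles except one, say $h$.

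The shares $(\A_i)_{i\ne h}$ are uniform and independent of the queries. By Lemma~\ref{lem:pir}, the distribution of $\mathcal V=(\A_i,Q_i)_{i\ne h}$ does not depend on $(\A,\theta)$. Now condition on all $k$ shares and queries. The remaining data seen by the coalition are independent across the tuples $(i,j,a,s)$, and are of three kinds.
\begin{itemize}
\item If $j=h$, the coalition sees only $\rho^{i,j}_{a,s}$, which is uniform.
\item If $i=h$, it sees only $\tau^{i,j}_{a,s}$, which is uniform by S1.
\item Otherwise it sees both strings. Their joint distribution is determined by $\A_i[a,s]$ and $Q_j$, which belong to $\mathcal V$.
\end{itemize}
The conditional distribution therefore depends only on $\mathcal V$. Hence the whole view has the same distribution for all $(\A,\theta)$.

\subsubsection{Communication Cost}
In one copy, a worker receives $\lambda\omega$ field symbols and at most $n_d+2Tn_{d+1}\lambda\omega$ bits. It returns at most $E(1+T+Tn_{d+1})$ matrices of size $\lambda\times\gamma$. We have $c_0\log n_{i+1}\le(c_0\log n_i)^4$ and $2^d\le2T$, so
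\[
\log n_{d+1}\le(c_0\log n)^{4^{d+1}}\le(c_0\log n)^{16T^2}.
\]
Moreover, $E\le n_d^{\,d}$ and $H\le2^{O(T)}\log N$. Every factor other than $N$, $\log N$ and the dimensions is thus $n_{d+1}^{O(T)}$. This is at most $\Phi$ when the absolute constant $c$ is large enough.

\subsubsection{Computation Complexity}
In each copy, the master spends $n_{d+1}^{O(T)}$ operations per entry of $\A$ and per entry of the product. For the workers, write
\[
f_{j,e,s}(x,y)=\sum_{v=1}^V\phi_{j,e,v}(x,y)\,\B^{(v)}[s,:],
\]
where the scalar functions $\phi_{j,e,v}$ depend on neither $s$ nor the library. By the linearity in S2, every returned matrix has the form $\sum_v\mathbf M_v\B^{(v)}$. Each entry of $\mathbf M_v\in\F_q^{\lambda\times\omega}$ is a single value of $\phi_{j,e,v}$, $P_{\phi_{j,e,v}}$ or $C_{\phi_{j,e,v},\cS}$. A table of all these values has $kEV2^{O(n_{d+1})}\le2^{\Phi}$ entries. Given the table, each returned matrix takes $O(V\lambda\omega\gamma)$ operations. This completes the proof of Theorem~\ref{thm:main}.

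\subsection{PSMM Strategy with Reduced Worker Computation}\label{sec:work}
We prove Theorem~\ref{thm:work} by hiding part of the index in the placement of the rows of $\A$. The placement uses local decoding of Reed--Muller codes \cite{BF} along many lines at once, as in batch codes \cite{IKOS}.

Let $V_1=\min\{V,\lambda\}$ and $V_2=\lceil V/V_1\rceil$. Pad the library with zero matrices and index it by $[V_1]\times[V_2]$, so that $\theta=(\theta_1,\theta_2)$. Put $h=\lceil\sqrt{\log V}\rceil$ and $\sigma=\lceil V_1^{1/h}\rceil$. Let $\mathbb E$ be the smallest extension of $\F_q$ with at least $h\sigma+2$ elements. Then
\begin{equation}\label{eq:size}
|\mathbb E|\le3qh\sigma\le V^{o(1)},\qquad |\mathbb E|^h\le(6qh)^hV_1\le V^{o(1)}V_1.
\end{equation}
Working over $\mathbb E$ changes all costs by a factor $V^{o(1)}$.

Embed $[V_1]$ in a grid $\mathcal H^h\subseteq\mathbb E^h$ with $|\mathcal H|=\sigma$. For $v\in[V_2]$, let $\widehat\B_v(p)$ be the matrix polynomial of degree less than $\sigma$ in each of its $h$ variables that equals $\B^{(p,v)}$ for $p\in[V_1]$ and vanishes on the rest of the grid. Its total degree is at most $|\mathbb E|-2$, so its values on any line sum to zero. For each line $\mathcal L$ through $\theta_1$, it follows that
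\begin{equation}\label{eq:line}
\B^{(\theta)}=-\sum_{p\in\mathcal L\setminus\{\theta_1\}}\widehat\B_{\theta_2}(p).
\end{equation}

There are $M\ge|\mathbb E|^{h-1}$ such lines, and each point $p\ne\theta_1$ lies on exactly one. After padding, the master splits $\A$ into $M$ blocks of $\lceil\lambda/M\rceil$ rows, one for each line. Let $\A_p$ be the block of the line through $p$, and put $\A_{\theta_1}=\mathbf0$. For every $p\in\mathbb E^h$, the master runs an independent instance of Theorem~\ref{thm:main} over $\mathbb E$, with matrix $\A_p$, library $(\widehat\B_v(p))_{v\in[V_2]}$ and index $\theta_2$.

By \eqref{eq:line}, the results on each line determine the corresponding block of $\A\B^{(\theta)}$. In each instance, the view of $T$ workers has a distribution that does not depend on the inputs. By independence, the same holds for their combined view.

By \eqref{eq:size}, the instances contain at most $|\mathbb E|\lambda+|\mathbb E|^h\le V^{o(1)}\lambda$ rows in total. Their parameter $\Phi$ is $V^{o(1)}$. This gives the bounds on communication and on the master's work. A worker evaluates all $\widehat\B_v$ on $\mathbb E^h$, one variable at a time, in $O(h\sigma|\mathbb E|^hV_2\omega\gamma)\le V^{1+o(1)}\omega\gamma$ operations. It then answers the instances in $V^{o(1)}\lambda V_2\omega\gamma$ operations. Since $\lambda V_2\le V+\lambda$, Theorem~\ref{thm:work} follows.

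\section{Lower Bounds Without an Honest Majority}\label{sec:low}
Throughout this section $K\le2T$. Split a set of $K$ workers into two groups $\cG_1,\cG_2$, each of size at most $T$. Let $D_1,D_2$ be the total lengths of their responses, so that $D=D_1+D_2\le P_d\lambda\gamma$.

\subsection{Separable Strategies}
We prove Theorem~\ref{thm:sep}. The argument is a quantitative form of the usual obstruction to multiplying secrets without an honest majority \cite{BIW2}; compare also \cite{JSJ}.

Fix a possible value of $\widetilde\A_{\cG_1}$ and a possible value of $Q_{\cG_2}$. For every $\A$, choose encoding randomness that produces the first value. For every $\theta$, choose query randomness that produces the second. These choices exist by the privacy and security constraint, and every combination has positive probability by separability. For a given library, the responses of $\cG_1$ now depend only on $\theta$, and those of $\cG_2$ only on $\A$.

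Let $r=\lfloor\omega/\lambda\rfloor$. Consider the $r$ matrices $\A$ that select consecutive blocks of $\lambda$ rows. By correctness, the $V$ response tuples of $\cG_1$ and these $r$ response tuples of $\cG_2$ determine the first $r\lambda$ rows of every library matrix. Counting gives
\[
Vr\lambda\gamma\le VD_1+rD_2\le\max\{V,r\}\,P_d\lambda\gamma,
\]
and hence $P_d\ge\min\{V,r\}$.

\subsection{Bilinear Strategies}
We prove Theorem~\ref{thm:bil} by a dimension count, in the spirit of the bounds for PIR with linear queries \cite{Itoh}. Let $U\le P_u\lambda\omega$ be the total number of share symbols.

We first show that, for every $\theta$, every possible seed and every $\A$, some $\mathbf Z$ gives $\widetilde\A_{\cG_1}=\mathbf0$. Given $\theta$ and the seed, $\widetilde\A_{\cG_1}$ is uniform on a coset of a subspace $\mathcal W$ that does not depend on $\A$. It vanishes with probability $1/|\mathcal W|$ when $\A=\mathbf0$, and with probability $1/|\mathcal W|$ or $0$ for any other $\A$. By security, the averages of these probabilities over the seed agree. The value $0$ therefore never occurs.

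Fix a possible value of $Q_{\cG_2}$. For each $\theta$, choose a seed that produces it, and for each $\A$, choose $\mathbf Z$ as above. View the response symbols as linear forms in the library entries. Those of $\cG_2$ lie in a space $\mathcal U$ of dimension at most $(U+1)D_2$ that depends on neither $\A$ nor $\theta$. Those of $\cG_1$ lie in a space $\mathcal U_\theta$ of dimension at most $D_1$ that does not depend on $\A$.

A library on which all response forms vanish gives the same responses as the zero library, so it satisfies $\A\B^{(\theta)}=\mathbf0$. The entries of $\A\B^{(\theta)}$ thus lie in $\mathcal U+\mathcal U_\theta$. As $\A$ varies, they span the space $\mathcal E_\theta$ of all linear forms in $\B^{(\theta)}$. Hence $\dim(\mathcal U\cap\mathcal E_\theta)\ge\omega\gamma-D_1$. The spaces $\mathcal E_\theta$ are independent, so
\[
(U+1)D\ge V(\omega\gamma-D)\ge V\omega\gamma/2,
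\]
where we used $D\le\omega\gamma/2$. Since $V\ge2$, this forces $U\ge1$. Therefore $2UD\ge V\omega\gamma/2$, which gives $P_uP_d\ge V/(4\lambda^2)$.

\subsection{Arbitrary Strategies}
We prove Theorem~\ref{thm:all}. Store a database of $V\omega$ bits in the first columns of the library matrices. To retrieve bit $(\theta,s)$, take $\A[1,s]=1$ and set the other entries of $\A$ to zero. The two groups then form a two-server PIR scheme with $t\le\lceil P_u\lambda\omega\log q\rceil$ and $\ell\le\lceil P_d\lambda\gamma\log q\rceil$. If $\ell>\frac14\log V$, then $P_d=\Omega(\log V)$. Otherwise Lemma~\ref{lem:wdw} gives $t+\ell=\Omega(\omega\sqrt V)$, and so $P_u=\Omega(\sqrt V)$.

\section{Comparison with Related Works}\label{sec:cmp}
Table~\ref{tab} shows the dependence on $V$ for fixed $N$, $T$ and $q>N$. The first row is the strategy of Zhu and Li without partitioning. The second is the earlier strategy against which they compare. In the third, the master secret-shares $\A$ and downloads its products with all $V$ matrices. Queries are left out of the upload cost in the earlier strategies and included in ours.

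\begin{table}[htbp]
\centering
\caption{PSMM strategies, up to constant factors. Here $\Phi=\exp((\log\log V)^{O(T^2)})$, and $\dagger$ marks counts that assume the precomputed table.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Strategy & Recovery Threshold & Upload & Download & Worker Computation\\ \hline
Zhu and Li \cite{ZL} & $2T+1$ & $1$ & $1$ & $(V+\lambda)\omega\gamma$\\ \hline
One share per index (see \cite[Section VII]{ZL}) & $T+1$ & $V$ & $1$ & $V\lambda\omega\gamma$\\ \hline
Download all products & $T+1$ & $1$ & $V$ & $V\lambda\omega\gamma$\\ \hline
Theorem~\ref{thm:main} & $T+1$ & $\Phi$ & $\Phi$ & $\Phi V\lambda\omega\gamma$ $\dagger$\\ \hline
Theorem~\ref{thm:work} & $T+1$ & $V^{o(1)}$ & $V^{o(1)}$ & $V^{o(1)}(V+\lambda)\omega\gamma$ $\dagger$\\ \hline
\end{tabular}
\end{table}

For bounded $\lambda$ and a long inner dimension, Theorem~\ref{thm:bil} shows that the second and third rows already have the best order of $P_uP_d$ among bilinear strategies with $K\le2T$. No choice of degree parameters, evaluation points or block partition can therefore reproduce the last two rows.

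Our gains are asymptotic. The constants in $\Phi$ are large, and the strategies are not competitive for libraries of practical size. When $2T+1$ workers respond, the strategies of \cite{ZL,JJ} remain preferable.

\section{Conclusion}\label{sec:end}
For a fixed system and field, PSMM admits the recovery threshold $T+1$ with communication overhead quasi-polylogarithmic in the library size, for all matrix dimensions. For products of fixed size with a long inner dimension, separable and bilinear strategies need polynomial overhead at this threshold, and every strategy needs logarithmic overhead. It remains open whether polylogarithmic overhead is attainable, whether the dependence on $T$ can be made polynomial, and whether the workers' table can be replaced by a near-linear-time computation.

\appendix[Proof of Lemma~\ref{lem:split}]
\subsection{Parameters and Hamming Balls}
Put $R=\lceil32\ln n\rceil$, $r=\lceil(3R+2)\log n\rceil$, $b=8r$ and $L=2^r$. Let $\mathfrak S$ consist of the subsets of $[n]$ of size less than $b$. Then $|\mathfrak S|\le(n+1)^b=2^{O(\log^3n)}$. If $b>n$, take $\mathcal R$ to be a single point, let $P_f=0$, and expand $f$ in the monomials of $x$. Assume from now on that $b\le n$.

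Let $\F$ be the smallest extension of $\F_q$ with more than $L$ elements. Since $|\F|\le q2^r$, its elements can be written with $2n$ bits each. Fix distinct nonzero $\zeta_1,\ldots,\zeta_L\in\F$. Let $\kappa_1,\ldots,\kappa_L$ be the Lagrange coefficients for which $G(0)=\sum_l\kappa_lG(\zeta_l)$ whenever $\deg G<L$.

A Hamming ball of radius $2r=b/4$ in $\{0,1\}^b$ has at most $2^{7b/8}$ points, because the binary entropy of $1/4$ is less than $7/8$. A greedy choice of centers therefore gives $L$ disjoint balls of radius $r$. Define $z:\{0,1\}^b\to\F\setminus\{0\}$ to be $\zeta_l$ on the $l$-th ball and $\zeta_1$ outside all of them.

For each $l$ there is a function $\nu_l:\{0,1\}^b\to\F$, supported on the $l$-th ball, such that
\begin{equation}\label{eq:ball}
\deg\big(\nu_l(u)-u_1\cdots u_b\big)\le b-r.
\end{equation}
To see this, let $u_i'$ be $u_i$ or $1-u_i$, chosen so that the center is $u'=(1,\ldots,1)$. Expand $u_1\cdots u_b$ in the variables $u'$, and let $\nu_l$ be the part of degree at least $b-r$. Each monomial in this part vanishes outside the ball, and the remainder has degree less than $b-r$.

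\subsection{The Map $\tau$}
Let $\alpha\in\{0,1\}^n$ and $u=x\oplus\alpha$. We define lists $\Lambda_0\subseteq\cdots\subseteq\Lambda_R$ of Boolean variables, called \emph{hidden bits}. The list $\Lambda_0$ consists of the $2n$ bits of $\alpha$ and $y$. At stage $j\in\{0,\ldots,R-1\}$, for every $b$-subset $\cI\subseteq[n]$ and every $\eta\in\Lambda_j$, introduce a pad $\beta_{j,\cI,\eta}\in\F$ and the word
\[
w_{j,\cI,\eta}=\eta+z(u|_{\cI})\,\beta_{j,\cI,\eta}.
\]
The list $\Lambda_{j+1}$ consists of $\Lambda_j$ and the bits of these pads.

Let $\rho$ consist of $\alpha$ and all pads, and let $\tau$ consist of $u$ and all words. Given $x$, $y$ and $\tau$, one recovers $\alpha$, and then the pads stage by stage, since $z$ never vanishes. This proves S1. The length of $\rho$ is at most $2n(1+2n^{b+1})^R=2^{O(\log^4n)}$ bits, and the work to sample $\rho$ and compute $\tau$ obeys a bound of the same form.

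\subsection{One Stage of Degree Reduction}
Regard $(u,y,\rho)$ as independent variables, with $x=u\oplus\alpha$. Let $\mathcal P$ be the algebra of $\F$-valued functions that depend only on $\tau$. Put $m_j=2n^{3j+1}$, and note that $m_j<L$ for $j\le R$. Let $\mathcal D_j(t)$ be the span of the functions $u^{\cS}g$, where $|\cS|\le t$ and $g$ is a function of at most $m_j$ bits of $\Lambda_j$. We claim that for $j<R$, any such $g$, and any $\cS$ with $|\cS|\ge b$,
\begin{equation}\label{eq:step}
u^{\cS}g\in\mathcal P+\mathcal D_{j+1}\big(\tfrac{31}{32}|\cS|\big).
\end{equation}

By linearity, we may assume that $g$ takes only the values $0$ and $1$. Write $g=\widehat g(\boldsymbol\eta)$, where $\boldsymbol\eta$ lists the bits it depends on and $\widehat g$ is multilinear. Choose $h=\lfloor|\cS|/b\rfloor$ disjoint $b$-subsets $\cI_1,\ldots,\cI_h$ of $\cS$, and let $\cI_0$ be the rest of $\cS$. For $i\in[h]$, let $\boldsymbol\beta_i$ and $\mathbf w_i$ be the vectors of stage-$j$ pads and words belonging to $\cI_i$ and $\boldsymbol\eta$.

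The polynomial $G_i(\zeta)=\widehat g(\boldsymbol\eta+\zeta\boldsymbol\beta_i)$ has degree less than $L$, so $g=\sum_l\kappa_lG_i(\zeta_l)$. Define
\[
W_i=\sum_{l=1}^L\kappa_l\,\nu_l(u|_{\cI_i})\,\widehat g(\mathbf w_i)\in\mathcal P.
\]
Wherever $\nu_l(u|_{\cI_i})\ne0$, we have $z(u|_{\cI_i})=\zeta_l$, and hence $\widehat g(\mathbf w_i)=G_i(\zeta_l)$. It follows that
\begin{equation}\label{eq:W}
W_i=u^{\cI_i}g+\Delta_i,\qquad
\Delta_i=\sum_{l=1}^L\kappa_l\big(\nu_l(u|_{\cI_i})-u^{\cI_i}\big)G_i(\zeta_l).
\end{equation}
The values $G_i(\zeta_l)$ do not depend on $u$. By \eqref{eq:ball}, $\Delta_i$ has degree at most $b-r$ in $u$, and $W_i$ has degree at most $b$.

We now take a majority vote among the blocks. Put
\[
M=u^{\cI_0}\sum_{\mathcal J\subseteq[h],\ |\mathcal J|>h/2}\ \prod_{i\in\mathcal J}W_i\prod_{i\in[h]\setminus\mathcal J}\big(u^{\cI_i}-W_i\big)\in\mathcal P,
\]
and let $M'$ be the same expression summed over $|\mathcal J|\le h/2$. Then $M+M'=u^{\cS}$, so
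\[
u^{\cS}g-M=gM'-(1-g)M.
\]
Since $g^2=g$, \eqref{eq:W} gives $g(u^{\cI_i}-W_i)=-g\Delta_i$ and $(1-g)W_i=(1-g)\Delta_i$. In each product in $gM'$ or $(1-g)M$, at least $h/2$ factors can therefore be replaced by $\pm\Delta_i$. As $h\ge|\cS|/(2b)$, the degree of $u^{\cS}g-M$ in $u$ is at most
\[
|\cS|-hr/2\le\tfrac{31}{32}|\cS|.
\]
Its coefficients depend only on $\boldsymbol\eta,\boldsymbol\beta_1,\ldots,\boldsymbol\beta_h$. These comprise at most $m_j(1+2n^2)\le m_{j+1}$ bits of $\Lambda_{j+1}$. This proves \eqref{eq:step}.

\subsection{Completion of the Proof}
Expanding $f(u\oplus\alpha,y)$ in $u$ shows that it lies in $\mathcal D_0(n)$. At each stage, apply \eqref{eq:step} to the terms with $|\cS|\ge b$ and keep the others. Since $(31/32)^Rn\le1$, we obtain $f\in\mathcal P+\mathcal D_R(b-1)$.

Substituting $u_i=\alpha_i+(1-2\alpha_i)x_i$ does not increase the degree, and gives \eqref{eq:split} with values in $\F$. Apply an $\F_q$-linear projection $\F\to\F_q$ that fixes $\F_q$. Finally, choose $P_f$ and $C_{f,\cS}$ for a basis of functions $f$ and extend linearly. This proves S2. \hfill$\square$

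\begin{thebibliography}{99}
\bibitem{ZL} J.~Zhu and S.~Li, ``A systematic approach towards efficient private matrix multiplication,'' arXiv:2201.00646, 2022.
\bibitem{KL} M.~Kim and J.~Lee, ``Private secure coded computation,'' arXiv:1902.00167, 2019.
\bibitem{CT} W.-T.~Chang and R.~Tandon, ``On the upload versus download cost for secure and private matrix multiplication,'' arXiv:1906.10684, 2019.
\bibitem{ASK} M.~Aliasgari, O.~Simeone, and J.~Kliewer, ``Private and secure distributed matrix multiplication with flexible communication load,'' arXiv:1909.00407, 2019.
\bibitem{YA} Q.~Yu and A.~S.~Avestimehr, ``Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the `cubic' barrier,'' arXiv:2001.05101, 2020.
\bibitem{LH} J.~Li and C.~Hollanti, ``Private and secure distributed matrix multiplication schemes for replicated or MDS-coded servers,'' arXiv:2106.11214, 2021.
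\bibitem{JJ} Z.~Jia and S.~A.~Jafar, ``$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers,'' arXiv:1908.10854, 2019.
\bibitem{ZLL} J.~Zhu, S.~Li, and J.~Li, ``Information-theoretically private matrix multiplication from MDS-coded storage,'' arXiv:2205.01505, 2022.
\bibitem{AN} M.~Aliasgari and Y.~Nejatbakhsh, ``Functional converses for private matrix-product retrieval under library-wide decoder-side correlation,'' arXiv:2611.07325, 2026.
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{DG} Z.~Dvir and S.~Gopi, ``2-server PIR with subpolynomial communication,'' \emph{J. ACM}, vol.~63, no.~4, 2016.
\bibitem{BPP} M.~Ball, V.~Podolskii, and M.~Prior, ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483, 2026.
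\bibitem{BGIK} E.~Boyle, N.~Gilboa, Y.~Ishai, and V.~I.~Kolobov, ``Information-theoretic distributed point functions,'' in \emph{Proc. ITC}, 2022.
\bibitem{HM} M.~Hirt and U.~Maurer, ``Player simulation and general adversary structures in perfect multiparty computation,'' \emph{J. Cryptology}, vol.~13, 2000.
\bibitem{BIW1} O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On locally decodable codes, self-correctable codes, and $t$-private PIR,'' \emph{Algorithmica}, vol.~58, 2010.
\bibitem{WdW} S.~Wehner and R.~de~Wolf, ``Improved lower bounds for locally decodable codes and private information retrieval,'' in \emph{Proc. ICALP}, 2005; arXiv:quant-ph/0403140.
\bibitem{BF} D.~Beaver and J.~Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{Proc. STACS}, 1990.
\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Batch codes and their applications,'' in \emph{Proc. STOC}, 2004.
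\bibitem{BIW2} O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, vol.~23, 2010.
\bibitem{JSJ} Z.~Jia, H.~Sun, and S.~A.~Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019.
\bibitem{Itoh} T.~Itoh, ``On lower bounds for the communication complexity of private information retrieval,'' \emph{IEICE Trans. Fundamentals}, vol.~E84-A, no.~1, 2001.
\end{thebibliography}
\end{document}
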